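\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,left=25mm,right=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dv}{div}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Diversity Maximization beyond Doubling Dimension:\\
A Core-set Dichotomy for Pendant-Closed Classes of Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diversity maximization asks for $k$ points of an $n$-point dataset that are as spread out as possible. In spaces of bounded doubling dimension, the six standard diversity measures have $(1+\eps)$-composable core-sets whose size does not depend on $n$. We determine how far this extends for algorithms that know the finite ambient space. The answer is governed by one configuration, which we call a \emph{fence}. If a class of spaces has no long fences, all six measures have such core-sets, and $O(k)$ points suffice for remote-clique, remote-star and remote-bipartition. If the class has long fences and is closed under attaching pendant points, then for some $\eps>0$, and already for $k=3$, a core-set may have to keep its whole input and one-pass algorithms need $\Omega(n)$ bits. Under the same closure assumption, a second configuration decides whether the core-set size for remote-edge is polynomial or at least exponential in $k$. For shortest-path metrics of graphs excluding a fixed minor, whose doubling dimension is unbounded, we compute a $(1+\eps)$-core-set deterministically in one pass and polynomial time, storing $O(k)$ points for the three measures above and $k^{O(1)}$ for the others. Hidden constants and exponents depend on $\eps$ and on the class.
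\end{abstract}

\section{Introduction}

A small set of mutually distant points is a common way of summarizing a large dataset. When the dataset does not fit in memory, most of it must be discarded before this set can be chosen. This paper asks in which metric spaces that can be done at almost no cost in quality.

\paragraph{Diversity Measures:}
We study the six measures of Table~\ref{tab:measures}, taken from the taxonomy of~\cite{CH}. Each assigns to a set of $k$ points the least weight of a graph of a prescribed shape on those points, and the goal is to choose the set of largest value. We call three of the measures \emph{dense}, because every admissible graph has a vertex of degree at least $k/2$, and the other three \emph{sparse}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Problem & Admissible graphs & Number $f(k)$ of edges & Type\\
\midrule
remote-clique & the complete graph & $\binom k2$ & dense\\
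remote-star & spanning stars & $k-1$ & dense\\
remote-bipartition & balanced complete bipartite graphs & $\lfloor k/2\rfloor\lceil k/2\rceil$ & dense\\
remote-edge & single edges & $1$ & sparse\\
remote-tree & spanning trees & $k-1$ & sparse\\
remote-cycle & Hamiltonian cycles & $k$ & sparse\\
\bottomrule
\end{tabular}
\caption{The six diversity measures.}\label{tab:measures}
\end{table}

\paragraph{Computation Models:}
A streaming algorithm reads the dataset once and retains little of it. A MapReduce algorithm works in a few rounds on machines that each hold a small part of it. The standard tool in both models is the \emph{composable core-set}~\cite{IMMM}: every part of the data is reduced separately, and the union of what is kept must contain a good solution.

\paragraph{The Role of the Metric:}
Ceccarello, Pietracaprina, Pucci and Upfal~\cite{CPPU} proved that in spaces of bounded doubling dimension this reduction need only lose a factor $1+\eps$. Their argument replaces each optimal point with a very close retained point. It therefore stops working as soon as the space has many equidistant points, as the leaves of a star already are. This leaves open whether low dimension is the real reason for the result, and whether it holds, for example, for distances in a planar road network.

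\paragraph{Related work.}
Composable core-sets for general metrics achieve constant factors~\cite{IMMM,AFZ,MN}. The approach of~\cite{CPPU} has been combined with approximation schemes for the dense measures~\cite{CEM} and extended to matroid constraints~\cite{CPP} and dynamic data~\cite{PPP}, in each case under the doubling assumption.

The closest techniques come from clustering and sparse graph theory. Ladders underlie the algorithms of Fabia\'nski et al.~\cite{FPST} and the scatter dimension of Abbasi et al.~\cite{A+}. Bourneuf and Pilipczuk~\cite{BP} bounded the scatter dimension of minor-free metrics and derived core-sets for $k$-center. We use their bound as a black box, and our Lemma~\ref{lem:extract} is the standard pigeonhole argument of this area. Kluk et al.~\cite{K+} obtained furthest-neighbor core-sets of size polynomial in $1/\eps$ in planar metrics by bounding comatchings, which are special fences. The idea of controlling core-set size through forbidden ladders, two-sided ladders and comatchings belongs to this line of work. Lemma~\ref{lem:layer} adapts the familiar combination of linear programming duality with the sampling argument of~\cite{HW}. We know of no earlier characterization of the spaces that admit near-optimal core-sets for diversity maximization.

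\paragraph{Our contribution.}
A \emph{ladder} is a sequence of points in which each point is noticeably farther from some witness than all its predecessors are. A \emph{fence} is a sequence that is a ladder in both directions. A \emph{cascade} is an analogous configuration indexed by a binary tree (Definition~\ref{def:patterns}). Our results, collected in Table~\ref{tab:results}, are as follows.
\begin{itemize}
\item Without long fences, all six measures have $(1+\eps)$-composable core-sets of size independent of $n$. For classes closed under attaching pendant points the condition is also necessary. In such a class, sublinear core-sets for one measure with $k=3$, for all $\eps$, imply core-sets of size independent of $n$ for all six measures and every $k$.
\item For the dense measures the size is then $O(k)$. For remote-edge, in a pendant-closed class without long fences, it is polynomial in $k$ if cascades have bounded depth, and at least exponential for some $\eps$ otherwise.
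\item Without long ladders, a simple deterministic algorithm finds a $(1+\eps)$-core-set in one pass and polynomial time. This covers doubling spaces, minor-free graphs, and sums of two such metrics. For the dense measures it stores $O(k)$ points, where~\cite{CPPU} needs $\Theta(k^2)$ points or a second pass.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Class of spaces & Size, dense measures & Size, sparse measures & One-pass memory\\
\midrule
doubling~\cite{CPPU} & $O(k^2)$ & $O(k)$; tree: $O(k^2)$ & $O(\text{size})$\\
\midrule
ladder-free & $O(k)$ & $k^{O(1)}$ & $O(\text{size})$\\
fence- and cascade-free & $O(k)$ & $k^{O(1)}$ & $O(n^\delta\cdot\text{size})$\\
fence-free & $O(k)$ & $2^{k^{O(1)}}$ & $O(n^\delta\cdot\text{size})$\\
\midrule
not cascade-free & & edge: $\ge 2^{k-1}-1$ & edge: $\Omega(2^k)$ bits\\
not fence-free ($k=3$) & $n$ & $n$ & $\Omega(n)$ bits\\
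\bottomrule
\end{tabular}
\caption{Sizes of $(1+\eps)$-composable core-sets and streaming memory. Upper bounds hold for all fixed $\eps,\delta>0$. Lower bounds hold for some $\eps>0$ and assume a pendant-closed class.}\label{tab:results}
\end{table}

These results have limits. The algorithms must know the ambient space, which is unavoidable even for planar graphs (Section~\ref{sec:lower}). The constants can be very large. Outside the ladder-free case we do not claim polynomial time, and our one-pass memory carries a factor $n^\delta$.

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:char} gives a sufficient condition for being a core-set that does not need very close proxies. Sections~\ref{sec:stream} and~\ref{sec:mr} enforce the condition in streaming and in MapReduce. Section~\ref{sec:lower} proves the lower bounds and the dichotomy.

\section{Preliminaries}\label{sec:prelim}

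The ambient space $(\D,d)$ is a finite metric space. An algorithm may enumerate $\D$ and evaluate $d$, and this read-only access is not counted as memory. The input is a set $S\subseteq\D$ of $n\ge k\ge2$ points. For a set $X$ of $k$ points, $\dv(X)$ is the least weight of an admissible graph on $X$, \emph{divided by $f(k)$}. The division does not affect approximation ratios. We write $\dv_k(S)$ for the largest $\dv(X)$ over $k$-subsets $X$ of $S$.

\begin{definition}
A set $T\subseteq S$ with $|T|\ge k$ is a \emph{$(1+\eps)$-core-set} of $S$ if $\dv_k(T)\ge\dv_k(S)/(1+\eps)$. A map $c$ with $c(P)\subseteq P$ for all $P\subseteq\D$ is a \emph{$(1+\eps)$-composable core-set} if $\bigcup_i c(S_i)$ is a $(1+\eps)$-core-set of $S$ for every $S$ and every partition $S_1,\dots,S_\ell$ of $S$.
\end{definition}

\begin{definition}\label{def:patterns}
Let $0<\gamma\le1$. In each configuration below, all points, including the witnesses, lie in a set of diameter at most some $R>0$. A witness $y$ \emph{lifts} $A$ over $B$ if $d(a,y)\ge d(b,y)+\gamma R$ for all $a\in A$ and $b\in B$.
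\begin{itemize}
\item A \emph{$\gamma$-ladder} is a sequence $p_1,\dots,p_m$ in which each $p_i$ is lifted over $\{p_j:j<i\}$ by some witness.
\item A \emph{$\gamma$-fence} is a $\gamma$-ladder in which each $p_i$ is also lifted over $\{p_j:j>i\}$, by a possibly different witness.
\item A \emph{$\gamma$-cascade} of depth $0$ is a single point. One of depth $h$ is the union of two cascades $A,B$ of depth $h-1$, with one witness lifting $A$ over $B$ and another lifting $B$ over $A$.
\end{itemize}
A class $\M$ of finite metric spaces is \emph{ladder-free}, \emph{fence-free} or \emph{cascade-free} if, for every $\gamma$, the corresponding configurations in spaces of $\M$ have bounded size.
\end{definition}

Subsequences of ladders are ladders, and subsequences of fences are fences. A cascade of depth $h$ contains a ladder of length $h+1$: append a point of $B$ to a ladder in $A$. So ladder-free classes are fence-free and cascade-free.

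Attaching a \emph{pendant point} to $y$ at distance $a>0$ means adding a new point $u$ with $d(u,x)=a+d(y,x)$ for all old points $x$. A class is \emph{pendant-closed} if it is closed under this operation. The shortest-path metrics of planar graphs with positive edge lengths are an example.

\begin{fact}[\cite{BP}]\label{fact:bp}
For all $h$ and $\delta>0$ there is a bound on the length of any sequence of vertex pairs $(p_i,y_i)$ in an edge-weighted $K_h$-minor-free graph such that, for some $r>0$, $d(p_i,y_i)>(1+\delta)r$ for all $i$ and $d(p_j,y_i)\le r$ for all $j<i$.
\end{fact}

\begin{lemma}\label{lem:examples}
The following classes are ladder-free: spaces of bounded doubling dimension; shortest-path metrics of $K_h$-minor-free graphs, for fixed $h$; and spaces $(\D_1\times\D_2,d_1+d_2)$ whose factors come from two ladder-free classes.
\end{lemma}
\begin{proof}
The points of a $\gamma$-ladder are pairwise at least $\gamma R$ apart, which settles the first case. In the second case, the values $d(p_i,y_i)$, where $y_i$ is the witness of $p_i$ and $i\ge2$, lie in $[\gamma R,R]$. A fraction of them depending only on $\gamma$ lie in one interval $[a,a+\gamma R/2]$ with $a\ge\gamma R$. Apply Fact~\ref{fact:bp} to these pairs with $r=a-\gamma R/2$ and $\delta=\gamma/2$. In the third case, for all $j<i$ one factor contributes at least $\gamma R/2$ to $d(p_i,y_i)-d(p_j,y_i)$. By Ramsey's theorem, a long $\gamma$-ladder gives a long $(\gamma/2)$-ladder in one factor.
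\end{proof}

\section{Core-set characterization}\label{sec:char}

We replace the single close proxy of~\cite{CPPU} with a random proxy. It may be fairly far from the point it stands for, but it is unlikely to be much closer to any given third point. Fix a scale $\rho>0$ and parameters $\eta,\beta\in(0,1/2]$.

\begin{definition}
A point $y$ \emph{prefers} $p$ to $t$ if $d(p,y)\le\rho/\eta$ and $d(t,y)<d(p,y)-\eta\rho$. A set $Q$ \emph{covers} $p$ if there is a probability distribution $\nu$ on the points of $Q$ within distance $\rho$ of $p$ such that
\[
\nu\{t: y\text{ prefers $p$ to $t$}\}\le\beta\qquad\text{for every }y\in\D .
\]
A \emph{sketch of $P$ at scale $\rho$} is a set $T\subseteq P$ containing $k$ disjoint, possibly empty \emph{layers}, each of which covers every point of $P\setminus T$.
\end{definition}

A sketch has at least $\min\{k,|P|\}$ points. If $d(p,t)\le\rho$ and $y$ does not prefer $p$ to $t$, then
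\begin{equation}\label{eq:step}
d(t,y)\ge(1-\eta)\,d(p,y)-\eta\rho .
\end{equation}
When $d(p,y)\le\rho/\eta$ this holds by definition, and otherwise by the triangle inequality. From now on we set
\[
\beta=1/k\ \text{ for the sparse measures},\qquad \beta=\eta^2/12\ \text{ for the dense measures}.
\]

\begin{lemma}\label{lem:replace}
Let $S$ be the disjoint union of $Z,P_1,\dots,P_\ell$, let $T_i$ be a sketch of $P_i$ at a scale $\rho_i\le\rho$, and let $T=Z\cup\bigcup_iT_i$. Then
\[
\dv_k(S)-\dv_k(T)\le\min\{2\rho,\ 2\eta\dv_k(S)+12\eta\rho\}.
\]
\end{lemma}
\begin{proof}
Let $O$ be an optimal solution for $S$. At most $|O\cap T_i|$ layers of $T_i$ meet $O$. We can therefore give each $o\in O\cap(P_i\setminus T_i)$ its own layer of $T_i$, disjoint from $O$, with a covering distribution $\nu_o$. View $O$ as $k$ slots, and replace the points of $O\setminus T$ one at a time, each by a point in the support of its distribution. The result is a set of $k$ distinct points of $T$. Each point moves by at most $\rho$, which gives the first bound.

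When $o$ is replaced by $t$, call a pair of slots \emph{spoiled} if it consists of the slot of $o$ and another slot whose current occupant prefers $o$ to $t$. A pair changes at most twice. By~\eqref{eq:step}, a pair at initial distance $x$ that is never spoiled ends at distance at least $(1-2\eta)x-2\eta\rho$. A spoiled pair ends at distance at least $x-2\rho$. It thus suffices to make at most a fraction $5\eta$ of the edges of every admissible graph spoiled.

For a sparse measure, a random $t$ spoils some pair with probability at most $(k-1)\beta<1$. So we can avoid spoiled pairs altogether.

For a dense measure, draw $t$ from $\nu_o$ conditioned on spoiling at most $2\beta k$ pairs. By Markov's inequality this event has probability at least $1/2$. Hence, whatever happened earlier, the step spoils any given pair with probability at most $2\beta$. Let $j=\lceil\eta k\rceil$. The probability that a given slot is in $j$ or more pairs spoiled by replacements in other slots is at most
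\[
\binom kj(2\beta)^j\le(2e\beta/\eta)^j\le(\eta/2)^j .
\]
Since $k(\eta/2)^j\le j/2^j<1$, there is an outcome in which every slot is in at most $\eta k+2\beta k\le2\eta k$ spoiled pairs. Then at most a fraction $4\eta$ of any spanning star is spoiled. There are at most $\eta k^2$ spoiled pairs in total, and $f(k)\ge2k^2/9$ for the other two dense measures, so their spoiled fraction is below $5\eta$.
\end{proof}

To choose the scale we use a greedy test \textsc{Wide}$(P,\rho)$. For a sparse measure, it builds a maximal subset of $P$ with pairwise distances above $\rho/2$, and succeeds if this has at least $k$ points. For a dense measure, it builds a maximal family of disjoint pairs at distance above $\rho$, and succeeds if this has at least $\lfloor k/2\rfloor$ pairs. A \emph{cell} is a set of diameter at most $\rho$.

\begin{lemma}\label{lem:wide}
Let $|P|\ge k$. If \textsc{Wide}$(P,\rho)$ succeeds, then $\dv_k(P)\ge\rho/6$. If it fails, then $P$ splits into fewer than $k$ cells in the sparse case, and into one cell and fewer than $k$ further points in the dense case.
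\end{lemma}
\begin{proof}
The claims about failure follow from maximality, and success in the sparse case gives $\dv_k(P)\ge\rho/2$. In the dense case, let $X$ be a $k$-set containing $\lfloor k/2\rfloor$ of the pairs. By the triangle inequality every spanning star of $X$ weighs at least $\lfloor k/2\rfloor\rho\ge(k-1)\rho/2$. So the complete graph weighs at least $\binom k2\rho/2$.

Now let $(A,B)$ be a balanced bipartition of $X$, of weight $w$. Averaging $d(a,a')\le d(a,b)+d(b,a')$ over $b\in B$ shows that the pairs inside $A$ weigh at most $w(|A|-1)/|B|\le w$. The same holds for $B$, so $3w\ge\binom k2\rho/2\ge f(k)\rho/2$.
\end{proof}

We finally link covers to the configurations of Definition~\ref{def:patterns}. For a cell $C$, put
\[
Y=\{y\in\D:d(y,C)\le\rho/\eta\},\qquad R=3\rho/\eta,\qquad g=\eta\rho/2=(\eta^2/6)R .
\]
The set $Y$ contains $C$ and has diameter at most $R$. For $0<\sigma\le1$, say that $p\in C$ \emph{$\sigma$-beats} a nonempty set $Q\subseteq C$ if, for some $y\in Y$, at least $\sigma|Q|$ points $t\in Q$ satisfy $d(t,y)<d(p,y)-g$.

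\begin{lemma}\label{lem:extract}
Consider a sequence of $N\ge(2/\sigma)^{m}$ points of a cell, each of which $\sigma$-beats every nonempty set of its predecessors. It has a subsequence of length $m$ that is an $(\eta^2/6)$-ladder with witnesses in $Y$.
\end{lemma}
\begin{proof}
Use induction on $m$, the case $m=0$ being trivial. Some $y\in Y$ lifts the last point over at least $\sigma(N-1)\ge(2/\sigma)^{m-1}$ predecessors. Take a ladder of length $m-1$ among these and append the last point.
\end{proof}

\section{Applications to data streams}\label{sec:stream}

Our streaming algorithm keeps $k$ layers, whose union we denote by $T$. To \emph{insert} a point, it puts the point in the first layer that fails a cover test, and discards it if all $k$ layers pass.

The least $\beta$ for which a layer $L$ covers $p$ is the value of a zero-sum game. One player picks $t\in L$ within distance $\rho$ of $p$, the other picks $y\in\D$, and the first pays $1$ if $y$ prefers $p$ to $t$. The multiplicative weights method~\cite{FS} estimates this value within $\beta/4$, using $O(\beta^{-2}\log(|L|+1))$ scans of $\D$ and one weight per point of $L$. The layer \emph{passes} if the estimate is at most $3\beta/4$, and fails otherwise or if it has no point within distance $\rho$ of $p$. A layer that passes covers $p$. If it fails, then $p$ $(\beta/2)$-beats every nonempty $Q\subseteq L$ lying in a common cell with $p$, as the uniform distribution on $Q$ shows.

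\begin{algorithm}[h]
\caption{\textsc{Layers}$(S,k,\eta)$}
\DontPrintSemicolon
$\rho\leftarrow$ the least distance between two of the first $k$ points\;
insert the first $k$ points into $k$ initially empty layers\;
\ForEach{further point $p$}{
  insert $p$\;
  \While{\textsc{Wide}$(T,\rho)$ succeeds}{
    $T'\leftarrow T$; empty the layers; $\rho\leftarrow2\rho$\;
    insert the points of $T'$\;
  }
}
\Return $T$\;
\end{algorithm}

\begin{theorem}\label{thm:stream}
Let $\M$ be ladder-free and $0<\eps\le1$. For a suitable $\eta=\eta(\eps)$ and each of the six measures, \textsc{Layers} computes a $(1+\eps)$-core-set of any stream from a space of $\M$, deterministically and in one pass. It stores $O(k)$ points for the dense measures and $k^{O(1)}$ for the sparse ones, with constants depending only on $\M$ and $\eps$. For fixed $\eps$, its time is polynomial in $|\D|$ and in the logarithm of the aspect ratio of $\D$.
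\end{theorem}
\begin{proof}
Choose $\lambda$ so that $\M$ has no $(\eta^2/6)$-ladder of length $\lambda$. List the points of one layer that lie in one cell in order of insertion. Lemma~\ref{lem:extract} applies with $\sigma=\beta/2$, so there are fewer than $(4/\beta)^\lambda$ of them. By Lemma~\ref{lem:wide}, whenever the while loop ends,
\[
|T|\le k^2(4k)^\lambda\ \text{ (sparse)},\qquad |T|\le k(48/\eta^2)^\lambda+k\ \text{ (dense)}.
\]
An arrival adds at most one point, and reinsertion adds none. This bounds the memory.

Let $\OPT=\dv_k(S)$, and let $\rho_0,\dots,\rho_J$ be the successive scales. Clearly $\rho_0\le\OPT$. If $J>0$, the test succeeded on a subset of $S$ at scale $\rho_J/2$. In either case $\rho_J\le12\,\OPT$, which bounds $J$ and hence the time.

Call the period spent at scale $\rho_j$ phase $j$. Layers only grow during a phase, so at its end $T$ is a sketch of the points inserted in it. Apply Lemma~\ref{lem:replace} with $Z$ the part of the stream not yet read. The $k$-diversity of the points not yet discarded drops in phase $j$ by at most $\min\{2\rho_j,\,2\eta\OPT+12\eta\rho_j\}$. Use the second bound for the last $u=\lceil\log_2(1/\eta)\rceil$ phases and the first bound for the others. The total drop is at most
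\[
2\eta u\,\OPT+24\eta\rho_J+4\eta\rho_J\le(2u+336)\,\eta\,\OPT .
\]
For small enough $\eta$ this is at most $(\eps/2)\OPT$, and $1-\eps/2\ge1/(1+\eps)$.
\end{proof}

\paragraph{Streaming Algorithm.}
At the end of the pass, exhaustive search on $T$ gives a $(1+\eps)$-approximate solution. Running a sequential $\alpha$-approximation instead gives ratio $\alpha+\eps$, after rescaling $\eps$. The algorithm does not need to know $\lambda$.

\section{Applications to MapReduce}\label{sec:mr}

We now assume only that $\M$ is fence-free. Greedy insertion may then keep arbitrarily many points, since they can arrive in the order of a long ladder. Deleting covered points one at a time does not work either, because the errors add up along chains of deletions. We instead choose a whole layer at once, by sampling.

Call a subset $U$ of a cell \emph{$\sigma$-rigid} if every $p\in U$ $\sigma$-beats every nonempty subset of $U\setminus\{p\}$. Subsets of rigid sets are rigid.

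\begin{lemma}\label{lem:rigid}
If $\M$ is fence-free, then $\sigma$-rigid sets have size at most $2^{(2/\sigma)^{O(1)}}$. If $\M$ is also cascade-free, they have size at most $(2/\sigma)^{O(1)}$. The constants depend only on $\M$ and $\eta$.
\end{lemma}
\begin{proof}
Choose $L$ so that $\M$ has no $(\eta^2/12)$-fence of length $L$, and let $M=\lceil(2/\sigma)^L\rceil$. If a rigid set $U$ had $(2/\sigma)^M$ points, Lemma~\ref{lem:extract} would give a ladder of length $M$ in $U$. Applying the lemma to this ladder in reverse order would give a fence of length $L$. This proves the first bound.

For the second, let $A,B\subseteq U$ be disjoint and nonempty. For each $p\in A$ fix a point $y_p$ showing that $p$ beats $B$, and let
\[
A_p=\{a\in A: d(a,y_p)>d(p,y_p)-g/2\},\qquad B_p=\{b\in B:d(b,y_p)<d(p,y_p)-g\}.
\]
Let $\Delta=\max_p|A_p|$. The graph on $A$ that joins each $p$ to $A_p\setminus\{p\}$ has average degree at most $2\Delta-2$. By Tur\'an's theorem it has an independent set of size at least $|A|/(2\Delta)$. In this set each $y_p$ lifts $p$ over all the other points with margin $g/2$, so the set is an $(\eta^2/12)$-fence. Hence some $p$ has $|A_p|\ge|A|/(2L)$. Moreover $|B_p|\ge\sigma|B|$, and $y_p$ lifts $A_p$ over $B_p$ with margin $g/2$.

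If $|U|\ge2$, split $U$ into two parts of size at least $|U|/3$. Apply the step above, and apply it again to the resulting sets with their roles exchanged. We obtain two sets of size at least $\sigma|U|/(6L)$, each lifted over the other. By induction, a rigid set of size at least $(6L/\sigma)^h$ contains an $(\eta^2/12)$-cascade of depth $h$. In a cascade-free class $h$ is bounded.
\end{proof}

A family of functions with values in $[0,1]$ \emph{$\delta$-shatters} a set $X$ if there are levels $w_x$ such that, for each $A\subseteq X$, some function is at least $w_x+\delta$ at every $x\in A$ and at most $w_x-\delta$ at every $x\in X\setminus A$.

\begin{fact}[\cite{ABCH}]\label{fact:cover}
For all $\delta>0$ and $v$ there is a constant $c$ with the following property. If a family of functions into $[0,1]$ $(\delta/4)$-shatters no set of $v$ points, then on any set of at most $s$ points, $s\ge2$, its members can be uniformly approximated within $\delta$ by at most $2^{c\log^2s}$ functions.
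\end{fact}

In a fence-free class this applies, for every $\delta$, to the functions $d(\cdot,y)/R$ on a cell, with $y\in Y$. Indeed, a large $\delta'$-shattered set has a large subset whose levels differ by at most $\delta'$. Taking singletons for $A$ shows that this subset is a $\delta'$-fence.

\begin{lemma}\label{lem:layer}
Let $\M$ be fence-free, and let $C$ be a nonempty cell with no $(\beta/4)$-rigid subset of $m$ points. Then some $Q\subseteq C$ of size $O((m/\beta)^3)$ covers every point of $C$. The constant depends only on $\M$ and $\eta$.
\end{lemma}
\begin{proof}
A \emph{query} is a pair $(p,\pi)$, where $p\in C$ and $\pi$ is a distribution on $Y$. For this query, a point $t\in C$ is
\begin{align*}
\text{\emph{good} if }\ &\pi\{y:d(t,y)<d(p,y)-g\}\le\beta/4,\\
\text{\emph{bad} if }\ &\pi\{y:d(t,y)<d(p,y)-2g\}>\beta .
\end{align*}
It suffices to find a set $Q$ that contains, for every query, a point that is not bad. Indeed, $2g=\eta\rho$, and only points of $Y$ can prefer $p\in C$ to another point. So the minimax theorem then gives a covering distribution on $Q$ for each $p$.

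\emph{A distribution that serves all queries.} We claim that some distribution $\mu$ on $C$ gives mass at least $1/m^2$ to the good points of every query. Suppose not. There are finitely many possible sets of good points, so by the minimax theorem there is a distribution on queries under which each point is good with probability below $1/m^2$. Draw $m$ independent queries $(p_i,\pi_i)$. With positive probability no $p_j$ is good for the $i$-th query, for any $i\ne j$. The points $p_i$ are then distinct, since each is good for its own query. Averaging over $\pi_i$ shows that $p_i$ $(\beta/4)$-beats every nonempty set of the other points. This is a rigid set of $m$ points, a contradiction.

\emph{Few sets separate good from bad.} Let $X\subseteq C$ have at most $2s$ points, with $s\ge2$. We construct a family $\mathcal F$ of subsets of $X$, with $\log|\mathcal F|=O(\beta^{-2}\log^3s)$, such that for each query some member contains all good points of $X$ and no bad ones.

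By Fact~\ref{fact:cover}, each $d(\cdot,y)$ with $y\in Y$ is within $g/4$ on $X$ of a function $\varphi_y$ from a family of size $2^{O(\log^2s)}$. For $p\in C$ and $y\in Y$, choose a multiple $\theta$ of $g/2$ in $[d(p,y)-7g/4,\ d(p,y)-5g/4]$, and let $H_{p,y}=\{t\in X:\varphi_y(t)<\theta\}$. Then, for $t\in X$,
\[
d(t,y)<d(p,y)-2g\ \Longrightarrow\ t\in H_{p,y}\ \Longrightarrow\ d(t,y)<d(p,y)-g .
\]
There are $O(\eta^{-2})$ possible values of $\theta$, hence $2^{O(\log^2s)}$ possible sets $H_{p,y}$.

Given a query $(p,\pi)$, draw $r=\lceil8\beta^{-2}\ln(8s)\rceil$ points $y$ from $\pi$. By Hoeffding's inequality and a union bound, for some outcome the fraction of the $r$ sets $H_{p,y}$ containing $t$ is within $\beta/4$ of its expectation for all $t\in X$. This fraction is at most $\beta/2$ for good points and above $3\beta/4$ for bad ones. So we let $\mathcal F$ contain, for every $r$-tuple of sets of the form $H_{p,y}$, the set of points lying in at most $\beta r/2$ of them.

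\emph{Sampling.} Draw two independent samples of $s\ge8m^2$ points from $\mu$. The first sample \emph{fails} if all its points are bad for some query. In that case, by Chebyshev's inequality, with probability at least $1/2$ the second sample has at least $s/(2m^2)$ entries that are good for the same query. Let $E$ be the event that some query has both properties. The probability of failure is at most $2\Pr[E]$.

Pair the $i$-th entries of the two samples and condition on the unordered pairs. This fixes the set $X$ of sampled points, and hence $\mathcal F$. The order within each pair remains uniform and independent. If $E$ occurs, some $F\in\mathcal F$ contains no entry of the first sample and at least $s/(2m^2)$ entries of the second. For a fixed $F$ this has probability at most $2^{-s/(2m^2)}$. The probability of failure is therefore at most
\[
2\cdot 2^{O(\beta^{-2}\log^3s)}\cdot2^{-s/(2m^2)} .
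\]
This is below $1$ for $s=\lceil c(m/\beta)^3\rceil$ and a large enough constant $c$. Let $Q$ be a sample that does not fail.
\end{proof}

\begin{theorem}\label{thm:coreset}
Let $\M$ be fence-free and $0<\eps\le1$. Every space of $\M$ has $(1+\eps)$-composable core-sets of size $O(k)$ for the dense measures and $2^{k^{O(1)}}$ for the sparse ones. If $\M$ is also cascade-free, the latter size is $k^{O(1)}$. If $\M$ is ladder-free, core-sets of size $O(k)$ and $k^{O(1)}$ can be computed in polynomial time. The constants depend only on $\M$ and $\eps$.
\end{theorem}
\begin{proof}
Let $\eta=\eps/300$. A part $P$ with fewer than $k$ points is kept whole. Otherwise, start with $\rho$ equal to the least distance in $P$, and double it until \textsc{Wide}$(P,\rho)$ fails. By Lemma~\ref{lem:wide}, $\rho\le12\dv_k(P)$, and $P$ splits into cells and fewer than $k$ further points. We keep the further points.

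In each cell, apply Lemma~\ref{lem:layer} $k$ times, each time to the points not yet selected. The $j$-th layer is the union of the $j$-th selections over all cells. Every layer covers every point that is never selected, so we have a sketch. Its size is $O(k(m/\beta)^3)$ in the dense case and $O(k^2(m/\beta)^3)$ in the sparse case, where $m$ comes from Lemma~\ref{lem:rigid} with $\sigma=\beta/4$. In the dense case $\beta$ and $m$ are constants, and in the sparse case $\beta=1/k$. This gives the sizes. If $\M$ is ladder-free, we instead insert the points of $P$ at scale $\rho$ as in Section~\ref{sec:stream}, with the size bounds proved there.

For any partition of $S$, all scales are at most $12\dv_k(S)$. By Lemma~\ref{lem:replace}, the union of the sketches loses at most $146\eta\dv_k(S)\le(\eps/2)\dv_k(S)$.
\end{proof}

\paragraph{MapReduce Algorithm.}
We use these core-sets in the two-round scheme of~\cite{IMMM,CPPU}, and in the standard merge-and-reduce scheme for streams~\cite{AHV}.

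\begin{theorem}\label{thm:mr}
Let $\M$ be fence-free and fix $\eps,\delta\in(0,1]$. For each measure there is a bound $s=s(k)$ of the form given in Theorem~\ref{thm:coreset} such that a $(1+\eps)$-approximate solution can be found, with no restriction on local computation,
\begin{itemize}
\item in two MapReduce rounds, with $O(\sqrt{sn})$ points per machine;
\item in one pass over a stream of known length $n$, storing $O(sn^\delta)$ points.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume $s\le n$. In MapReduce, split the input evenly among $\lceil\sqrt{n/s}\rceil$ machines, send their core-sets to one machine, and solve the problem there.

For streaming, let $h=\lceil1/\delta\rceil$ and $b=\lceil n^{1/h}\rceil$, and use core-sets of ratio $(1+\eps)^{1/h}$. Keep buffers at levels $0,\dots,h$, with new points entering level $0$. When a buffer holds $bs$ or more points, empty it and pass its core-set to the next level. At most $n/b^i$ points reach level $i$, so level $h$ never fills. The batches reduced at one level are disjoint. The proof of Theorem~\ref{thm:coreset} allows an unreduced set $Z$, so each level loses a factor of at most $(1+\eps)^{1/h}$.
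\end{proof}

\section{Limits on memory: the dichotomy}\label{sec:lower}

All our lower bounds go through one notion. A \emph{$(k,\eps)$-trap of size $n$} consists of distinct points $p_0,\dots,p_n$ and, for $1\le i\le n$, a set $W_i$ of $k-1$ other points. We require that $\{p_i\}\cup W_i$ be the only $(1+\eps)$-approximate solution for the input $\{p_0,\dots,p_n\}\cup W_i$.

\begin{lemma}\label{lem:trap}
Given such a trap, every $(1+\eps)$-composable core-set keeps all of $\{p_1,\dots,p_n\}$. Every one-pass algorithm that returns a $(1+\eps)$-approximate solution with probability at least $2/3$ uses $\Omega(n)$ bits on some stream of at most $n+k$ points.
\end{lemma}
\begin{proof}
A core-set that omits $p_i$ fails when the other part of the input is $\{p_0\}\cup W_i$. For the second claim, Alice holds $x\in\{0,1\}^n$ and streams $\{p_j:x_j=1\}$. She sends the memory state to Bob, who holds $i$ and streams $\{p_0\}\cup W_i$. A correct output contains $p_i$ exactly when $x_i=1$. This solves the Index problem, whose randomized one-way communication complexity is $\Omega(n)$~\cite{KNR}.
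\end{proof}

\begin{lemma}\label{lem:fence}
If $\M$ is pendant-closed and not fence-free, there is an $\eps>0$ such that, for each of the six measures, $\M$ has $(3,\eps)$-traps of every size.
\end{lemma}
\begin{proof}
For some $\gamma$ there are arbitrarily long $\gamma$-fences. Take one, with $y_i$ lifting $p_i$ over its predecessors and $z_i$ lifting it over its successors. Round distances down to multiples of $\tau=\gamma R/2$. By Ramsey's theorem we can pass to a long subsequence, of odd length, on which $d(p_i,y_i)$ always rounds to the same value $b$, and $d(p_j,y_i)$ for $j>i$ always rounds to the same value $c$. We require the symmetric property of the $z_i$.

For even $i$, let $y_i'=y_i$ if $c\le b$, and $y_i'=y_{i-1}$ if $c\ge b+\tau$. In both cases, for even $j$,
\[
d(p_j,y'_i)\le d(p_i,y'_i)-\gamma R\ \text{ if }j<i,\qquad
d(p_j,y'_i)\le d(p_i,y'_i)+\tau\ \text{ if }j>i .
\]
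In the second case, the first inequality holds because $y_{i-1}$ lifts $p_{i-1}$ over $p_j$ and $d(p_{i-1},y_{i-1})<b+\tau\le d(p_i,y_{i-1})$. Define $z'_i$ symmetrically, and keep only the even indices.

For every remaining $i$, attach pendant points $u_i$ to $y'_i$ and $v_i$ to $z'_i$ so that $d(p_i,u_i)=d(p_i,v_i)=10R$, and let $W_i=\{u_i,v_i\}$. Then $18R\le d(u_i,v_i)\le21R$, and every $p_j$ is within $11R$ of both points. For $j\ne i$,
\[
\min\{d(p_j,u_i),d(p_j,v_i)\}\le10R-\gamma R,\qquad d(p_j,u_i)+d(p_j,v_i)\le20R-\gamma R/2 .
\]

On three points, each measure is proportional to the shortest side, to the sum of the two shortest sides, or to the perimeter. For $\{p_i,u_i,v_i\}$ these are $10R$, $20R$, and a value in $[38R,41R]$. For $\{p_j,u_i,v_i\}$ each is smaller by at least $\gamma R/2$. For a triple containing two of the points $p_j$ they are at most $R$, $12R$ and $23R$. So we have a trap with $\eps=\gamma/100$.
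\end{proof}

\begin{lemma}\label{lem:cascade}
If $\M$ is pendant-closed and not cascade-free, there is an $\eps>0$ such that, for every $k$, $\M$ has a $(k,\eps)$-trap of size $2^{k-1}-1$ for remote-edge.
\end{lemma}
\begin{proof}
For some $\gamma$ there are $\gamma$-cascades of every depth. Take one of depth $k-1$. Each of its $2^{k-1}$ points $p$ has $k-1$ witnesses, one per level, and $p$ is lifted over every other point of the cascade by one of them. Attach to each of these witnesses a pendant point at distance $10R$ from $p$, and let $W_p$ be the set of these pendant points. They are pairwise at least $18R$ apart, so $\{p\}\cup W_p$ has value $10R$. Any other $k$-subset of the cascade together with $W_p$ either contains two cascade points, or consists of $W_p$ and a cascade point other than $p$. Its value is at most $R$ or at most $10R-\gamma R$, respectively. Take $\eps=\gamma/10$.
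\end{proof}

Combining these lemmas with Theorem~\ref{thm:coreset} gives the main result.

\begin{theorem}[Dichotomy]\label{thm:main}
For a pendant-closed class $\M$ of finite metric spaces, the following are equivalent, where all size bounds are uniform over $\M$ and may depend on $\eps$.
\begin{enumerate}
\item $\M$ is fence-free.
\item For every $\eps>0$ and $k$, all six measures have $(1+\eps)$-composable core-sets of size independent of $n$, and of size $O(k)$ for the dense measures.
\item For $k=3$, at least one of the six measures has, for every $\eps>0$, $(1+\eps)$-composable core-sets that keep $o(n)$ points of each $n$-point part.
\end{enumerate}
If they fail, then for some $\eps>0$ and $k=3$, a one-pass $(1+\eps)$-approximation for any of the six measures needs $\Omega(n)$ bits. If they hold, the core-set size for remote-edge is $k^{O(1)}$ for every $\eps$ when $\M$ is cascade-free, and otherwise is at least $2^{k-1}-1$ for some $\eps$ and all $k$.
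\end{theorem}

\begin{corollary}
Let $\mathcal G$ be a class of connected graphs closed under attaching leaves, and let $\M$ consist of their shortest-path metrics under all positive edge lengths. The conditions of Theorem~\ref{thm:main} hold if and only if $\mathcal G$ excludes some minor, and in that case Theorem~\ref{thm:stream} applies.
\end{corollary}
\begin{proof}
If a minor is excluded, use Lemma~\ref{lem:examples}. Otherwise, for any $m\ge2$ take a graph with a $K_{2m}$ minor, and pick vertices $p_1,y_1,\dots,p_m,y_m$, one from each branch set. Give total length $1/4$ to spanning trees of the branch sets. Give length $1$ to one edge between every two branch sets, except between those of $p_i$ and $y_i$. Give length $3$ to all other edges. The chosen vertices have diameter at most $3$, with $d(p_i,y_i)\ge2$ and $d(p_j,y_i)\le5/4$ for $j\ne i$. This is a $(1/4)$-fence of length $m$.
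\end{proof}

We end with three examples showing that certain features of the upper bounds cannot be removed.

\paragraph{Exponential size occurs in a fence-free class.}
Take the nodes of a complete binary tree of depth $k-1$, and an extra point $p_x$ for each leaf $x$. Extra points are at distance $1$ from each other, and $p_x$ is at distance $1$ from the nodes on the root path of $x$. All other distances are $2$. Let $W_x$ consist of the siblings of the nodes on that path. For remote-edge and any $\eps<1$, this is a trap of size $2^{k-1}-1$.

These spaces have no fence of five extra points or of five nodes, hence none of length nine. To see this, note that a witness lifting a point over two or more others is at distance $2$ from it and within distance $1$ of the others. For five extra points the witnesses are nodes. One subtree would contain the first four leaves but not the fifth, and another the last four but not the first, which is impossible. For five nodes the witnesses are extra points. The first four nodes would lie on one root path, yet neither the third nor the fourth would be an ancestor of the other.

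\paragraph{The exponent depends on the excluded minor.}
Take the nodes of a complete $b$-ary tree of depth $w$, without its edges. For each leaf $x$, join a new vertex $p_x$ by unit edges to the nodes on the root path of $x$. This graph has treewidth at most $w+1$. Define $W_x$ as above and let $k=w(b-1)+1$. The set $\{p_x\}\cup W_x$ has remote-edge value $3$, and every competing set has value at most $2$. For $\eps<1/2$ and fixed $w$, core-sets therefore need $b^w-1=\Omega(k^w)$ points.

\paragraph{The ambient space must be known.}
Join $p_1,\dots,p_n$ to a hub by unit edges, join all but $p_i$ to a second hub, and attach a leaf $y$ to the second hub. The graph is planar. The points $p_j$ are pairwise at distance $2$ whatever $i$ is, while $d(y,p_i)=4$ and $d(y,p_j)=2$ for $j\ne i$. A deterministic algorithm that sees only distances within $\{p_1,\dots,p_n\}$ must keep all of them to achieve a ratio below $2$, even for $k=2$.

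\medskip
Two questions remain open. We do not know whether every fence-free class admits one-pass memory independent of $n$. We also do not know whether remote-tree and remote-cycle can need core-sets of superpolynomial size in a fence-free class.

\end{document}
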